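\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ve}[1]{\left\Vert #1\right\Vert}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\newcommand{\nb}{\nabla}
\newcommand{\ph}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
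\allowdisplaybreaks[1]

\title{Dimension-free Lipschitz approximation of the score\\ for general data distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for score-based generative modeling assume that the score function is Lipschitz. For general data in $\R^d$, the normalized Lipschitz constant can be of order $d$. We show that the assumption nevertheless holds approximately, with a constant that depends on neither the dimension nor the data. For \emph{every} distribution with finite second moment, every noise level $\si$ and every $L>1$, some $L$-Lipschitz denoiser has error at noise level $\si$ no larger than the Bayes error at noise level $\si L/(L-1)$. The denoiser is the gradient of a convex function, and the factor $L/(L-1)$ is optimal for every $L$. Consequently, a Lipschitz constraint raises the optimal denoising loss of a diffusion model by a fraction at most $1/(L-1)$, and the least squared $L^2$ score error it permits on the hypercube is $\Theta(d/L)$ in the worst case. We deduce that DDPM keeps its KL guarantee with uniformly well-conditioned steps, that scores are stable under Wasserstein perturbations of the data, and that every distribution has a convex regularizer whose denoising error is at most $2\si^2$ times the mutual information. The proof uses weak optimal transport between two noise levels.
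\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) learns to denoise data at many noise levels, and then uses the denoisers to turn noise into samples \cite{HJA20,SSK21}. Its first polynomial convergence guarantees assumed that the score is Lipschitz \cite{LLT22}. Lee, Lu and Tan \cite{LLT23} and Chen et al.\ \cite{CCL23} then obtained guarantees for arbitrary bounded data, which may be multimodal or supported on a set of low dimension.

For such data the score is much less regular. At noise level $\si$, its Jacobian has norm $O(d/\si^2)$ with high probability \cite[Lemma A.2]{LLT23}, and the factor $d$ is necessary \cite{GJ26}. This suggests that a network which fits general high-dimensional data must be extremely sensitive to its input. It also suggests that the smooth theory concerns a special class of distributions.

A network, however, only has to approximate the score in $L^2$. In this work we determine how large a Lipschitz constant this requires. At any fixed relative accuracy in the training loss, the answer is the same constant for all distributions in all dimensions.

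\subsection{Problem setting}

Let $X\sim P$ be a data point in $\R^d$, let $Z\sim N(0,I_d)$ be independent of $X$, and let $p_\si$ be the density of $X+\si Z$. We index noise levels both by $\si$ and by the signal-to-noise ratio
\[
t=1/\si^2 .
\]
A denoiser is a map $D:\R^d\to\R^d$, and its risk is
\[
R_t(D)=\E\ve{X-D(X+\si Z)}^2 .
\]
The least possible risk is denoted by $\mmse(t)$. It is attained by the Bayes denoiser $D_t^*(x)=x+\si^2\nb\ln p_\si(x)$. Any denoiser defines a score estimate $s(x)=(D(x)-x)/\si^2$, and orthogonality of conditional expectation gives
\begin{equation}\label{e:excess}
R_t(D)-\mmse(t)=\E_{p_\si}\ve{D-D_t^*}^2=\si^4\,\E_{p_\si}\ve{s-\nb\ln p_\si}^2 .
\end{equation}
Let $I(t)$ be the mutual information between $X$ and $\sqrt t X+Z$. The I-MMSE formula \cite{GSV05} states that, if $\E\ve X^2<\infty$, then
\begin{equation}\label{e:immse}
I(T)=\frac12\int_0^T\mmse(t)\,dt .
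\end{equation}
Thus $I(T)$ is the optimal value of the likelihood-weighted training loss $\frac12\int_0^TR_t(D_t)\,dt$ of a diffusion model that is stopped at noise variance $\delta=1/T$. We ask:
\begin{quote}
For an arbitrary data distribution, how much accuracy is lost by requiring the denoiser to be $L$-Lipschitz?
\end{quote}
The constant $L$ is invariant under scaling. In the Ornstein--Uhlenbeck normalization of \cite{LLT23}, it plays the role of the constant $C$ in their Assumption 3, namely $\ve{\nb^2\ln p_t}\le C/\si_t^2$. Here the bound is imposed on the estimate.

\subsection{Prior work on regularity of the score}

Dimension-free Lipschitz bounds for the true score are known for structured data, such as suitable perturbations of strongly log-concave measures \cite{MS23,BP25,Ste25}. Koike \cite{Koi26} shows how restrictive conditions of this type can be: a time-integrable one-sided bound forces a log-Sobolev inequality. When the normalized score has Lipschitz constant $L$ in a suitable sense, the number of sampling steps can be made nearly linear in $L$ \cite{CCDR26}.

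For general data, Gao and Jiao \cite{GJ26} give sharp bounds on the Jacobian of $D^*_t$. Its expected squared Frobenius norm is of order $d^{3/2}$ in the worst case. Its operator norm can exceed $cd$ with probability of order $d^{-1/2}$, which refutes a conjectured polylogarithmic bound. The best convergence results for general data therefore use bounds that are averaged over noise levels \cite{BDDD24,CCC26,WZ26}. These bounds control the Jacobian along random trajectories. They do not give a map whose Lipschitz constant is bounded independently of $d$.

Lipschitz denoisers are also a standard hypothesis for plug-and-play methods \cite{RLW19} and approximate message passing \cite{BMN20}. The proximal maps of convex penalties are the main example with $L=1$, and they do not attain the Bayes error in general \cite{CM22}. We know of no earlier result that bounds the cost of a Lipschitz constraint, for all priors and all dimensions, by a relative error that vanishes as $L\to\infty$.

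\subsection{Our contributions}

By \eqref{e:immse}, the Bayes risk is twice the slope of a \emph{tangent} to the concave function $I$. Our main theorem bounds the best $L$-Lipschitz risk by twice the slope of a \emph{chord}, the one from $(1-1/L)^2t$ to $t$. The inequality involves no dimension, radius or unspecified constant. We prove matching lower bounds, so it determines the worst-case trade-off between smoothness and score error.

Two structural lemmas of \cite{LLT23} thereby acquire dimension-free counterparts. Their Hessian bound $O(d)$ becomes a Lipschitz constant $1+1/\ep$ at relative excess loss $\ep$. Their perturbation lemma \cite[Lemma 6.2]{LLT23} compares the scores of distributions that are close in $\chi^2$-divergence. We obtain a comparison that needs only closeness in Wasserstein distance, and so allows every coordinate to be perturbed by a constant amount.

The proof builds on the weak transport theory of \cite{GRST17,GJu20,BBP19}, which supplies a Lipschitz gradient map for any pair of measures. The new step is to show that, for two noise levels of the same data, this map is an accurate denoiser.

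\section{Main results}

Our only assumption on the data is the following.

\begin{asm}[Finite second moment]\label{a:mom}
$M^2:=\E\ve X^2<\infty$.
\end{asm}

\begin{df}
For $L\ge1$, let $\cD_L$ be the set of $L$-Lipschitz maps $\R^d\to\R^d$ that are gradients of convex functions. Let $\mmse_L(t)=\min_{D\in\cD_L}R_t(D)$.
\end{df}

If $D\in\cD_L$, then the associated score estimate $s$ is a gradient field with
\begin{equation}\label{e:smooth}
-\frac1{\si^2}I_d\preceq\nb s\preceq\frac{L-1}{\si^2}I_d\qquad\text{almost everywhere.}
\end{equation}
The true score always satisfies the lower bound, so the upper bound is the real constraint.

\begin{thm}[Lipschitz denoising at one noise level]\label{t:main}
Suppose that Assumption~\ref{a:mom} holds. Let $L\ge1$, $t>0$ and $t'=(1-1/L)^2t$. Then
\begin{equation}\label{e:main}
\mmse_L(t)\le 2\,\frac{I(t)-I(t')}{t-t'}\le\mmse(t').
\end{equation}
\end{thm}

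In other words, the constraint costs no more than multiplying the noise level by $L/(L-1)$. For example, for any data, some $101$-Lipschitz denoiser is as accurate as the Bayes denoiser is with one percent more noise. Theorem~\ref{t:precise} gives a slightly stronger bound.

\begin{thm}[Total score error]\label{t:total}
Suppose that Assumption~\ref{a:mom} holds and $L>1$. There are denoisers $D_t\in\cD_L$, jointly continuous in $(t,x)$, such that for every $T=1/\delta>0$,
\[
\frac12\int_0^TR_t(D_t)\,dt\le\frac{L}{L-1}\,I(T).
\]
Equivalently, the score estimates $s_\si$, which satisfy \eqref{e:smooth}, have
\begin{equation}\label{e:total}
\int_\delta^\infty\E_{p_\si}\ve{s_\si-\nb\ln p_\si}^2\,d(\si^2)\le\frac{2I(T)}{L-1}.
\end{equation}
\end{thm}

To interpret \eqref{e:total}, recall the standard bounds
\begin{equation}\label{e:Ibounds}
I(T)\le\frac d2\ln\Big(1+\frac{TM^2}d\Big),\qquad
I(T)\le\ln\cN(\operatorname{supp}P,\rho)+\frac{T\rho^2}2\quad(\rho\ge0),
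\end{equation}
where $\cN(\cM,\rho)$ is the least number of closed balls of radius $\rho$ that cover $\cM$. The first is the capacity of the Gaussian channel. The second follows from the first by conditioning on a ball that contains $X$. So the total error is $\widetilde O(d/L)$, and $d$ may be replaced by the intrinsic dimension.

Both theorems are sharp, even among Lipschitz maps that are not gradients.

\begin{thm}[Optimality]\label{t:lower}\leavevmode
\begin{enumerate}
\item Fix $L\ge1$ and $\theta>1$. Let $P$ be uniform on the standard basis of $\R^d$, and let $t=2\theta^2\ln d$. As $d\to\infty$, we have $\mmse(\lambda^2t)\to0$ for every $\lambda>1/\theta$. In contrast, both $\mmse_L(t)$ and the least risk of an arbitrary $L$-Lipschitz map converge to $(1-L+L/\theta)_+^2$.
\item There is an absolute constant $c>0$ with the following property. For $1\le L\le cd$, there is a distribution on $\{\pm1\}^d$ for which every measurable family of $L$-Lipschitz denoisers satisfies
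\[
\int_0^{81}\big(R_t(D_t)-\mmse(t)\big)\,dt\ge\frac{cd}L .
\]
\end{enumerate}
\end{thm}

The limit in part 1 is positive exactly when $\theta<L/(L-1)$. Hence no inequality $\mmse_L(t)\le C\mmse(\lambda^2t)$, with $C$ independent of $d$, can hold for $\lambda>1-1/L$. On the hypercube $I(T)\le d\ln2$, so part 2 and \eqref{e:total} show that the worst-case total score error is $\Theta(d/L)$ for $2\le L\le cd$. In particular, total error $O(1)$ requires $L=\Omega(d)$, which is the order of the Hessian bound in \cite{LLT23}.

We next consider sampling with denoising diffusion probabilistic models (DDPM). Fix a grid $t_k=t_0r^k$ for $0\le k\le N$, with $r>1$ and $t_N=T=1/\delta$. The training loss of $D=(D_0,\dots,D_{N-1})$ on the distribution $P$ is
\[
\cL_P(D)=\frac12\sum_{k=0}^{N-1}(t_{k+1}-t_k)R_{t_k}(D_k).
\]

\begin{algorithm}[h!]
\begin{algorithmic}
\State INPUT: grid $t_k=t_0r^k$; denoisers $D_0,\dots,D_{N-1}$.
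\State Draw $x_0\sim N(0,I_d/t_0)$.
\For{$k$ from $0$ to $N-1$}
\State $x_{k+1}=\frac1r x_k+\big(1-\frac1r\big)D_k(x_k)+\frac{\sqrt{t_{k+1}-t_k}}{t_{k+1}}\,\xi_k$, with a fresh $\xi_k\sim N(0,I_d)$.
\EndFor
\State OUTPUT: $x_N$.
\end{algorithmic}
\caption{DDPM \cite{HJA20}, written in terms of denoisers}\label{alg}
\end{algorithm}

The next theorem does not assume that the score estimate is accurate. It assumes only that training nearly minimizes the loss within the Lipschitz class, possibly on a perturbed or empirical distribution $P'$.

\begin{thm}[DDPM with Lipschitz denoisers]\label{t:ddpm}
Let $P$ and $P'$ satisfy Assumption~\ref{a:mom}, and let $L=1/(1-r^{-1/2})$. Suppose that $D\in\cD_L^N$ minimizes $\cL_{P'}$ over $\cD_L^N$ up to an additive error $\ep$. Set $w=LW_2(P,P')/\sqrt{2\delta}$. Then the output law $Q$ of Algorithm~\ref{alg} satisfies
\[
\KL(p_{\sqrt\delta}\,\|\,Q)\le\frac{t_0M^2}2+(r-1)I(T)+2\ep+4w\sqrt{rI(T)}+5w^2 ,
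\]
where $M$ and $I$ refer to $P$. The mean of each step is a gradient map whose Jacobian lies between $r^{-1}I_d$ and $3I_d$.
\end{thm}

If $N\ge\Lambda:=\ln(T/t_0)$, then $r-1\le2\Lambda/N$ and $L\le1+2N/\Lambda$. The discretization term is therefore $\widetilde O(d/N)$, as in the known bounds for exact scores \cite{BDDD24,RP25}. So $N$ steps attain this rate with a Lipschitz constant of order $N/\Lambda$, whatever the dimension.

Lipschitz approximation also gives information about the true scores.

\begin{thm}[Scores under Wasserstein perturbation]\label{t:perturb}
Let $(X,X')$ be any coupling of two distributions satisfying Assumption~\ref{a:mom}, independent of $Z$, and let $p'_\si$ be the density of $X'+\si Z$. Set $T=1/\delta$ and $w^2=\E\ve{X-X'}^2/(2\delta)$. For an absolute constant $C$,
\[
\int_\delta^\infty\E\ve{\nb\ln p_\si(X+\si Z)-\nb\ln p'_\si(X'+\si Z)}^2d(\si^2)\le C\big(I(T)^{3/4}w^{1/2}+w^2\big).
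\]
\end{thm}

For example, moving hypercube data by $\ep\le1$ in every coordinate gives the bound $O(\sqrt\ep\,d)$ at fixed $\delta$. Note that the two scores are compared at coupled points. We do not claim that the exponent is optimal.

Finally, the endpoint $L=1$ has a statistical meaning, because $\cD_1$ is exactly the set of proximal maps of closed proper convex functions \cite{Mor65}.

\begin{cor}[Convex penalties and worst-case risk]\label{c:convex}\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{a:mom}, for each $\si$ there is a convex function $f:\R^d\to\R\cup\{\infty\}$ such that the estimator $D(x)=\arg\min_u\{\frac12\ve{u-x}^2+f(u)\}$ has $R_t(D)\le2\si^2I(t)$.
\item For each compact $\cM\subset\R^d$ and each $\si$, some estimator of this form satisfies
\[
\max_{x\in\cM}\E\ve{x-D(x+\si Z)}^2\le\inf_{\rho\ge0}\big\{2\si^2\ln\cN(\cM,\rho)+\rho^2\big\}.
\]
\item For $L>1$, some $D\in\cD_L$ has maximal risk over $\cM$ at noise level $\si$ no larger than the minimax risk over $\cM$ at noise level $\si L/(L-1)$.
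\end{enumerate}
\end{cor}

The constant $2$ is optimal, by Theorem~\ref{t:lower} with $L=1$.

These results have two limitations. They assert that good Lipschitz denoisers exist, and not that they can be computed or learned efficiently. Also, for fixed $L$ they control the error relative to $I(T)$, which does not give a bound in total variation. From merely $L^2$-accurate scores, such a bound needs a number of score evaluations that grows with $d$ \cite{XP26}.

\section{Proof overview}

We construct the denoiser from the noisy distributions themselves, without modifying the Bayes denoiser. Normalize the noise to have unit variance, and let $\rho_b$ be the law of $bX+Z$. The velocity field of the curve $b\mapsto\rho_b$ is the posterior mean of $X$. This suggests replacing the velocity at $\beta$ by a difference quotient: transport $\rho_\beta$ to $\rho_\alpha$, where $\alpha<\beta$, and divide the displacement by $\beta-\alpha$.

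For the optimal transport map, the displacement is Lipschitz from one side only. We use \emph{weak} optimal transport instead, in which a map may be followed by a martingale step at no cost. The displacement is then $\nb\ph$, where $\ph$ is convex and $\nb\ph$ is $1$-Lipschitz (Section~\ref{s:weak}).

The displacement is short, because its $L^2$ norm is at most the length of the curve. The main task is to show that it is well correlated with $X$ (Section~\ref{s:risk}). Relative entropy with respect to the Gaussian drops by a known amount from $\rho_\beta$ to $\rho_\alpha$. Without the martingale step, displacement convexity would bound this drop by the correlation. The martingale step creates two error terms, and both turn out to have a favorable sign. The first is controlled by the convexity of the log-density of $\rho_\beta$ relative to the Gaussian. For the second, the step moves only within sets on which $\ph$ is affine, and we show that it can only increase the mean of the Ornstein--Uhlenbeck generator applied to $\ph$.

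Sections~\ref{s:perturb} and~\ref{s:ddpm} derive the consequences for perturbed data and for DDPM. Section~\ref{s:lower} proves the lower bounds, and Appendix~\ref{s:minimax} proves Corollary~\ref{c:convex}.

\subsection*{Notation and definitions}

Let $\gamma$ be the standard Gaussian density. For $b\ge0$, set
\[
Y_b=bX+Z\sim\rho_b,\qquad m_b(y)=\E[X\mid Y_b=y],\qquad q(b)=\E\ve{m_b(Y_b)}^2=M^2-\mmse(b^2).
\]
Since $\mmse$ is non-increasing, $q$ is non-decreasing. We write $K(b)=\KL(\rho_b\|\gamma)$, and $\cA f(y)=\Delta f(y)-\an{y,\nb f(y)}$ for the Ornstein--Uhlenbeck generator.

We record why the minimum defining $\mmse_L(t)$ is attained. For $D\in\cD_L$, the triangle inequality gives
\begin{equation}\label{e:D0}
\ve{D(0)}\le\sqrt{R_t(D)}+M+L(M+\si\sqrt d).
\end{equation}
The convex sets $\{D\in\cD_L:\ve{D(0)}\le a\}$ are compact under locally uniform convergence, and $R_t(D)$ is jointly continuous in $(t,D)$ on them. So a minimizer $D_t$ exists. It is unique, because $p_\si>0$ makes $R_t$ strictly convex. Since $R_t(D_t)\le M^2$, compactness and uniqueness also show that $D_t(x)$ is jointly continuous in $(t,x)$.

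\section{A Lipschitz map from weak optimal transport}\label{s:weak}

The following is a form of the Brenier--Strassen theorem of Gozlan and Juillet \cite{GJu20}; see also \cite{BBP19}. We include a proof because we need the martingale step to come before the map.

\begin{lem}\label{l:weak}
Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments. There are a convex function $\ph$ with $1$-Lipschitz gradient, and square-integrable random vectors $Y\sim\mu$ and $\wh Y$, such that
\begin{enumerate}
\item $\E[\wh Y\mid Y]=Y$;
\item $\nb\ph(\wh Y)=\nb\ph(Y)$ almost surely;
\item $\wh Y-\nb\ph(\wh Y)\sim\nu$;
\item $\E\ve{\nb\ph(Y)}^2\le W_2(\mu,\nu)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal K\subset L^2(\mu;\R^d)$ consist of the maps $y\mapsto\E[Y'\mid Y=y]$, where $(Y,Y')$ ranges over the couplings of $\mu$ and $\nu$. Mixing couplings shows that $\mathcal K$ is convex. It is also closed. Indeed, suppose that $S_n\to S$ with $S_n\in\mathcal K$, and pass to a subsequence along which the corresponding couplings converge weakly. For bounded continuous $a$, the expectations $\E\an{a(Y),Y'}$ converge by uniform integrability. Hence $S$ is the conditional mean under the limiting coupling.

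Let $S$ be the Hilbert space projection of the identity onto $\mathcal K$. Let $(Y,Y')$ be a coupling that realizes $S$, and put $g(y)=y-S(y)$. The variational inequality for the projection says that
\[
\E\an{g(Y),Y''}\le\E\an{g(Y),Y'}\qquad\text{for every coupling $(Y,Y'')$ of $\mu$ and $\nu$.}
\]
By gluing, every coupling of the law of $g(Y)$ with $\nu$ has the form $(g(Y),Y'')$. Thus $(Y',g(Y))$ is an optimal coupling of its marginals for the quadratic cost. By the Knott--Smith criterion \cite[Theorem 2.12]{Vil03}, there is a closed proper convex function $f$ with $g(Y)\in\partial f(Y')$ almost surely.

For each $v$, the set $\{x:v\in\partial f(x)\}=\partial f^*(v)$ is closed and convex. Conditionally on $Y$, the vector $Y'$ lies in $\partial f^*(g(Y))$, and hence so does its conditional mean $S(Y)$. Therefore also $g(Y)\in\partial f(S(Y))$.

Let $\ph(y)=\min_x\{f(x)+\frac12\ve{x-y}^2\}$ be the Moreau envelope of $f$. It is convex, its gradient is $1$-Lipschitz, and $\nb\ph(x+v)=v$ whenever $v\in\partial f(x)$ \cite{Mor65}. Define $\wh Y=Y'+g(Y)$. Taking $x=S(Y)$ and then $x=Y'$ gives
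\[
\nb\ph(Y)=g(Y)=\nb\ph(\wh Y).
\]
This proves parts 2 and 3. Part 1 holds because $\E[\wh Y\mid Y]=S(Y)+g(Y)=Y$. For any coupling $(Y,Y'')$, the definition of $S$ and Jensen's inequality give
\[
\E\ve{g(Y)}^2\le\E\ve{Y-\E[Y''\mid Y]}^2\le\E\ve{Y-Y''}^2,
\]
which proves part 4.
\end{proof}

\section{Bounding the denoising error}\label{s:risk}

We first collect three standard facts about the curve $\rho_b$.

\begin{lem}\label{l:facts}
Let $b\ge0$ and $0\le\alpha<\beta$.
\begin{enumerate}
\item The function $\psi_b=\ln(\rho_b/\gamma)$ is convex and has at most quadratic growth.
\item $K(b)=\E\psi_b(Y_b)=\frac12b^2M^2-I(b^2)$, and $K(\beta)-K(\alpha)=\int_\alpha^\beta b\,q(b)\,db$.
\item $W_2(\rho_\alpha,\rho_\beta)\le\int_\alpha^\beta\sqrt{q(b)}\,db$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\psi_b(y)=\ln\E\exp(b\an{X,y}-b^2\ve X^2/2)$. This is convex, and it lies between $b\an{\E X,y}-b^2M^2/2$ and $\ve y^2/2$.

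The chain rule for relative entropy gives $\frac12b^2M^2=\E\KL(N(bX,I_d)\|\gamma)=I(b^2)+K(b)$. Together with \eqref{e:immse}, this proves part 2.

For a test function $f$,
\[
\frac d{db}\E f(Y_b)=\E\an{\nb f(Y_b),X}=\E\an{\nb f(Y_b),m_b(Y_b)}.
\]
So $\rho_b$ solves the continuity equation with velocity $m_b$. The $W_2$-speed of such a curve is at most the $L^2(\rho_b)$ norm of its velocity \cite[Theorem 8.3.1]{AGS08}, which proves part 3.
\end{proof}

The next lemma is the key step. Its change of variables follows the transport proofs of Gaussian inequalities \cite{Tal96,Cor02}. Comparing entropies in the convex order is in the spirit of the proof of Caffarelli's contraction theorem in \cite{FGP20}.

\begin{lem}[Correlation with the data]\label{l:key}
Let $0\le\alpha<\beta$, and let $\ph$ be given by Lemma~\ref{l:weak} for $\mu=\rho_\beta$ and $\nu=\rho_\alpha$. Then
\[
\beta\,\E\an{X,\nb\ph(Y_\beta)}\ge K(\beta)-K(\alpha)+\frac12\E\ve{\nb\ph(Y_\beta)}^2 .
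\]
\end{lem}

\begin{proof}
Let $Y\sim\rho_\beta$ and $\wh Y$ be as in Lemma~\ref{l:weak}, and let $S(y)=y-\nb\ph(y)$. By Rademacher's theorem, $\nb^2\ph$ exists almost everywhere, and $0\preceq\nb^2\ph\preceq I_d$.

\emph{Step 1: change of variables.} Since $S(\wh Y)\sim\rho_\alpha$, the area formula for the Lipschitz map $S$ gives, for every Borel set $A$,
\[
\Pj(\wh Y\in A)\le\int_{S(A)}\rho_\alpha(x)\,dx\le\int_A\rho_\alpha(S(y))\det\big(I_d-\nb^2\ph(y)\big)\,dy .
\]
So $\wh Y$ has a density $\wh\rho$. Using $\det(I_d-\nb^2\ph)\le e^{-\Delta\ph}$, we get $\wh\rho(y)\le\rho_\alpha(S(y))e^{-\Delta\ph(y)}$ almost everywhere. Moreover,
\[
\ln\frac{\gamma(S(y))}{\gamma(y)}=\an{y,\nb\ph(y)}-\frac12\ve{\nb\ph(y)}^2 .
\]
It follows that, almost everywhere,
\[
\ln\frac{\wh\rho(y)}{\rho_\beta(y)}\le\psi_\alpha(S(y))-\psi_\beta(y)-\cA\ph(y)-\frac12\ve{\nb\ph(y)}^2 .
\]
Each term on the right has at most quadratic growth. We integrate against $\wh\rho$ and use $\KL(\wh\rho\,\|\rho_\beta)\ge0$, together with parts 2 and 3 of Lemma~\ref{l:weak}, to obtain
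\begin{equation}\label{e:step1}
0\le K(\alpha)-\E\psi_\beta(\wh Y)-\E\cA\ph(\wh Y)-\frac12\E\ve{\nb\ph(Y)}^2 .
\end{equation}

\emph{Step 2: removing the martingale step.} Since $\psi_\beta$ is convex and $\E[\wh Y\mid Y]=Y$,
\begin{equation}\label{e:step2a}
\E\psi_\beta(\wh Y)\ge\E\psi_\beta(Y)=K(\beta).
\end{equation}
The function $\cA\ph$ need not be convex, but we claim that it satisfies the same comparison:
\begin{equation}\label{e:step2b}
\E\cA\ph(\wh Y)\ge\E\cA\ph(Y).
\end{equation}
The convex function $\ph$ has the same gradient at $Y$ and $\wh Y$. The two tangent inequalities therefore give $\ph(\wh Y)=\ph(Y)+\langle\nb\ph(Y),\wh Y-Y\rangle$, and hence $\E\ph(\wh Y)=\E\ph(Y)$. On the other hand, for $s>0$ the function
\[
\ph_s(y)=\E\,\ph\big(e^{-s}y+\sqrt{1-e^{-2s}}\,Z\big)
\]
is convex, so $\E\ph_s(\wh Y)\ge\E\ph_s(Y)$. Subtracting the equality from the inequality gives
\begin{equation}\label{e:quot}
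\E\,\frac{\ph_s-\ph}s(\wh Y)\ge\E\,\frac{\ph_s-\ph}s(Y).
\end{equation}
We now let $s\downarrow0$. For all $y$ and $v$,
\[
0\le\ph(y+v)-\ph(y)-\an{\nb\ph(y),v}\le\tfrac12\ve v^2 ,
\]
and for almost every $y$ the middle expression equals $\frac12\an{v,\nb^2\ph(y)v}+o(\ve v^2)$. Take $v=(e^{-s}-1)y+\sqrt{1-e^{-2s}}Z$ and average over $Z$. This shows that $(\ph_s-\ph)/s\to\cA\ph$ almost everywhere. It also shows that, for $s\le1$, the quotient is bounded in absolute value by $\ve y\ve{\nb\ph(y)}+\frac12\ve y^2+d$. Both $Y$ and $\wh Y$ have densities and finite second moments. Dominated convergence in \eqref{e:quot} now proves \eqref{e:step2b}.

\emph{Step 3: integration by parts.} Conditionally on $X$, Gaussian integration by parts for the Lipschitz map $\nb\ph$ gives $\E\Delta\ph(Y_\beta)=\E\an{Z,\nb\ph(Y_\beta)}$. Since $Y_\beta-Z=\beta X$,
\[
\E\cA\ph(Y)=\E\cA\ph(Y_\beta)=-\beta\,\E\an{X,\nb\ph(Y_\beta)}.
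\]
Substituting this identity, \eqref{e:step2a} and \eqref{e:step2b} into \eqref{e:step1} completes the proof.
\end{proof}

\begin{thm}[Precise form of the bound]\label{t:precise}
Suppose that Assumption~\ref{a:mom} holds. Let $L\ge1$, $\beta=\sqrt t>0$ and $\alpha=(1-1/L)\beta$. Write $\avg$ for the average over $b\in[\alpha,\beta]$. Then
\[
\mmse_L(t)\le M^2-\frac2\beta\avg\big(b\,q(b)\big)+\frac\alpha\beta\Big(\avg\sqrt{q(b)}\Big)^2 .
\]
\end{thm}

\begin{proof}
Let $h=\beta-\alpha=\beta/L$, take $\ph$ from Lemma~\ref{l:key}, and define
\[
D(x)=\frac1h\nb\ph(\beta x).
\]
This is the gradient of a convex function, and its Lipschitz constant is at most $\beta/h=L$. Also $D(X+\si Z)=\nb\ph(Y_\beta)/h$. Put $G=\E\ve{\nb\ph(Y_\beta)}^2$. Expanding the square and applying Lemma~\ref{l:key},
\[
R_t(D)=M^2-\frac2h\E\an{X,\nb\ph(Y_\beta)}+\frac G{h^2}
\le M^2-\frac2\beta\cdot\frac{K(\beta)-K(\alpha)}h+\frac\alpha\beta\cdot\frac G{h^2}.
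\]
By Lemma~\ref{l:facts}, $(K(\beta)-K(\alpha))/h=\avg(bq)$. By Lemmas~\ref{l:weak} and~\ref{l:facts}, $G\le W_2(\rho_\alpha,\rho_\beta)^2\le h^2(\avg\sqrt q)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Both $b$ and $q(b)$ are non-decreasing. By the inequalities of Jensen and Chebyshev,
\[
(\avg\sqrt q)^2\le\avg q\le\frac2{\alpha+\beta}\avg(bq).
\]
Theorem~\ref{t:precise} and Lemma~\ref{l:facts} then give
\[
\mmse_L(t)\le M^2-\frac2{\alpha+\beta}\avg(bq)=M^2-2\,\frac{K(\beta)-K(\alpha)}{\beta^2-\alpha^2}=2\,\frac{I(t)-I(t')}{t-t'} .
\]
By \eqref{e:immse}, the last expression is the average of $\mmse$ over $[t',t]$, which is at most $\mmse(t')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:total}]
Let $D_t$ minimize $R_t$ over $\cD_L$, and let $\kappa=(1-1/L)^2$. The function $I(t)/t$ is bounded by $M^2/2$, so Theorem~\ref{t:main} gives
\[
\frac12\int_0^TR_t(D_t)\,dt\le\frac1{1-\kappa}\int_0^T\frac{I(t)-I(\kappa t)}t\,dt=\frac1{1-\kappa}\int_{\kappa T}^T\frac{I(t)}t\,dt\le\frac{\ln(1/\kappa)}{1-\kappa}\,I(T).
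\]
The logarithmic mean of $\kappa$ and $1$ is at least their geometric mean. So the last fraction is at most $\kappa^{-1/2}=L/(L-1)$. Inequality \eqref{e:total} follows from \eqref{e:excess}, \eqref{e:immse} and the substitution $t=1/\si^2$.
\end{proof}

\section{The effect of perturbing the data distribution}\label{s:perturb}

Mutual information in Gaussian noise is known to be continuous in Wasserstein distance, with bounds that are useful in high dimension \cite{PW16}. Lipschitz approximation gives a corresponding statement for the denoisers. We start with an elementary observation.

\begin{lem}\label{l:shift}
For $D\in\cD_L$ and $x,x',z\in\R^d$,
\[
\ve{\big(x-D(x+z)\big)-\big(x'-D(x'+z)\big)}\le L\ve{x-x'}.
\]
\end{lem}

\begin{proof}
The Jacobian of the Lipschitz map $x\mapsto x-D(x+z)$ is symmetric almost everywhere, with eigenvalues in $[1-L,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:perturb}]
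Let $I$ and $I'$ be the values of $I(T)$ for $X$ and $X'$. We prove the bound with $\min\{I,I'\}$ in place of $I(T)$, so by symmetry we may assume that $I\le I'$. We may also assume that $w>0$.

For a family of random vectors $F=(F_t)$, define the norm $|F|^2=\frac12\int_0^T\E\ve{F_t}^2dt$. Then $|X-X'|=w$. Let $B_t$ and $B'_t$ be the posterior means of $X$ given $X+\si Z$ and of $X'$ given $X'+\si Z$. For $L\ge2$, take the denoisers $D_t$ of Theorem~\ref{t:total} for the law of $X$, and set
\[
F_t=D_t(X+\si Z),\qquad F'_t=D_t(X'+\si Z).
\]
Theorem~\ref{t:total} gives $|X-F|^2\le I+2I/L\le2I$ and $|F-B|^2\le2I/L$. The Lipschitz bound gives $|F-F'|\le Lw$. By \eqref{e:excess}, \eqref{e:immse} and Lemma~\ref{l:shift},
\[
|F'-B'|^2=|X'-F'|^2-I'\le(|X-F|+Lw)^2-I\le\frac{2I}L+3Lw\sqrt I+L^2w^2 .
\]
Hence
\[
|B-B'|^2\le3\Big(\frac{4I}L+3Lw\sqrt I+2L^2w^2\Big).
\]
If $w\le\sqrt I/4$, choose $L=(\sqrt I/w)^{1/2}$, which makes the right side $O(I^{3/4}w^{1/2})$. Otherwise choose $L=2$, which makes it $O(w^2)$. The integral in the theorem equals $2|(B-B')-(X-X')|^2$, and the result follows.
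\end{proof}

The same denoisers tolerate adversarial changes to their input. Let $D_t$ attain $\mmse_L(t)$, and let $V$ be any random vector, possibly depending on $(X,Z)$. By Theorem~\ref{t:main},
\[
\big(\E\ve{X-D_t(X+\si Z+V)}^2\big)^{1/2}\le\sqrt{\mmse(t')}+L\big(\E\ve V^2\big)^{1/2}.
\]
So changing every input coordinate by at most $\ep$ adds at most $L\ep$ to the root mean square error per coordinate.

\section{Guarantees for DDPM with Lipschitz denoisers}\label{s:ddpm}

We use the usual variational bound for DDPM \cite{HJA20}, in its information-theoretic form (cf.\ \cite{RP25}).

\begin{lem}\label{l:elbo}
For any denoisers $D=(D_k)$ of finite risk, the output law $Q$ of Algorithm~\ref{alg} satisfies
\[
\KL(p_{\sqrt\delta}\,\|\,Q)\le\frac{t_0M^2}2+\cL_P(D)-I(T).
\]
\end{lem}

\begin{proof}
Let $W$ be a Brownian motion independent of $X$. We compare the laws of $(t_kX+W_{t_k})_{k\le N}$ and $(t_kx_k)_{k\le N}$. Relative to the law of $(W_{t_k})_{k\le N}$, their log-densities at $(y_k)$ are
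\[
\psi_{\sqrt T}\big(y_N/\sqrt T\big)\qquad\text{and}\qquad
\sum_{k<N}\Big(\an{u_k,y_{k+1}-y_k}-\frac{t_{k+1}-t_k}2\ve{u_k}^2\Big),
\]
where $u_k=D_k(y_k/t_k)$. Under the first law, the first expression has mean $\frac12TM^2-I(T)$, by Lemma~\ref{l:facts}. The second has mean
\[
\sum_{k<N}(t_{k+1}-t_k)\,\E\Big[\an{u_k,X}-\frac12\ve{u_k}^2\Big]=\frac{(T-t_0)M^2}2-\cL_P(D).
\]
The difference of the two means is the KL divergence between the two laws. Applying the data processing inequality to the map $(y_k)\mapsto y_N/T$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ddpm}]
The choice of $L$ gives $(1-1/L)^2=1/r$. So the chords in Theorem~\ref{t:main} join consecutive grid points, and the sum telescopes:
\[
\min_{\cD_L^N}\cL_P\le\sum_{k<N}\frac{t_{k+1}-t_k}{t_k-t_k/r}\big(I(t_k)-I(t_k/r)\big)\le rI(T)=:A^2 .
\]
By Lemma~\ref{l:shift} and Minkowski's inequality, $|\sqrt{\cL_P}-\sqrt{\cL_{P'}}|\le w$ on $\cD_L^N$. Using this twice gives
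\[
\cL_P(D)\le\Big(\sqrt{(A+w)^2+\ep}+w\Big)^2\le A^2+4Aw+5w^2+2\ep .
\]
The KL bound now follows from Lemma~\ref{l:elbo}. Finally, the Jacobian of $x\mapsto x/r+(1-1/r)D_k(x)$ has eigenvalues between $1/r$ and $1/r+(1-1/r)L=1/r+1+r^{-1/2}\le3$.
\end{proof}

\section{Lower bounds}\label{s:lower}

\subsection{Lower bounds at one noise level}

A Lipschitz denoiser cannot benefit from a sudden drop in the Bayes error.

\begin{lem}\label{l:converse}
For every $L$-Lipschitz map $D$ and $0<\lambda\le1$,
\[
\sqrt{R_t(D)}\ge\sqrt{\mmse(\lambda^2t)}-L(1-\lambda)\min\big\{M,\ \si\sqrt d/\lambda\big\}.
\]
\end{lem}

\begin{proof}
Both $\lambda X+\si Z$ and $X+\si Z/\lambda$ are observations of $X$ at signal-to-noise ratio $\lambda^2t$. Applied to either one, $D$ has risk at least $\mmse(\lambda^2t)$. Their $L^2$ distances from $X+\si Z$ are $(1-\lambda)M$ and $(1-\lambda)\si\sqrt d/\lambda$. The triangle inequality finishes the proof.
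\end{proof}

Combined with Theorem~\ref{t:main}, this shows that such drops are the only obstruction to dimension-free smoothness.

\begin{cor}\label{c:jump}
For each $d$, let $P_d$ be a distribution on $\R^d$ satisfying Assumption~\ref{a:mom}. Suppose that $\mmse(t)/d\to e(t)$ for every $t>0$. Then
\[
\lim_{L\to\infty}\liminf_{d\to\infty}\frac{\mmse_L(t)}d=\lim_{L\to\infty}\limsup_{d\to\infty}\frac{\mmse_L(t)}d=\lim_{s\uparrow t}e(s).
\]
Thus the score at level $t$ can be approximated to every accuracy per coordinate, with a Lipschitz constant independent of $d$, if and only if $e$ is left-continuous at $t$. This holds for all but countably many $t$.
\end{cor}

\begin{proof}
For fixed $L$, Theorem~\ref{t:main} bounds the upper limit by $e((1-1/L)^2t)$. Lemma~\ref{l:converse} with $\lambda\uparrow1$ bounds the lower limit from below by $\lim_{s\uparrow t}e(s)$, and it applies to arbitrary $L$-Lipschitz maps. The last claim holds because $e$ is monotone.
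\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 1]
Here $M=1$, and by symmetry we may condition on $X$ being the first basis vector. Recall that $\max_{j>1}Z_j/\sqrt{2\ln d}\to1$ in probability. Let $b=a\sqrt{2\ln d}$ with $a>0$ fixed.

If $a>1$, the largest coordinate of $Y_b$ identifies $X$ with probability tending to one, so $\mmse(b^2)\to0$. If $a<1$, the posterior probability of the true $X$ is at most $\exp(b(b+Z_1-\max_{j>1}Z_j))$, which tends to zero in probability. The mean of this posterior probability is $\E\an{X,m_b(Y_b)}=q(b)$. So $q(b)\to1$ for $a>1$, and $q(b)\to0$ for $a<1$.

Lemma~\ref{l:converse}, with $\lambda\uparrow1/\theta$, now gives the lower bound $(1-L+L/\theta)_+^2$.

For the upper bound, let $f=\min\{1,L(1-1/\theta)\}$. This is the fraction of the interval $[\alpha,\beta]$ in Theorem~\ref{t:precise} that lies above $\sqrt{2\ln d}$. By dominated convergence, $\avg\sqrt q\to f$ and $\frac2\beta\avg(bq)\to2f-f^2/L$. The bound in that theorem therefore tends to
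\[
1-2f+\frac{f^2}L+\Big(1-\frac1L\Big)f^2=(1-f)^2=(1-L+L/\theta)_+^2 .\qedhere
\]
\end{proof}

In particular, Theorem~\ref{t:precise} is asymptotically an equality in this example, for all $L$ and $\theta$.

\subsection{Lower bound on the total score error}

Codes are a known source of abrupt changes in the posterior \cite{XP26,WZ26,GJ26}. We use a product of codes whose block length is proportional to $L$.

\begin{lem}\label{l:block}
Let $L\ge1$ and $k\ge10^8L$. There is a distribution on $\{\pm1\}^k$ for which every measurable family of $L$-Lipschitz maps $D_t$ satisfies $\int_0^{81}\E_{p_\si}\ve{D_t-D_t^*}^2dt\ge c_0$, where $c_0>0$ is an absolute constant.
\end{lem}

\begin{proof}
By the Gilbert--Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^k$ of size at least $e^{k/8}$ whose pairwise Hamming distances are at least $k/4$. Let $X$ be uniform on $\mathcal C$. For $x\in\mathcal C\setminus\{X\}$,
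\begin{equation}\label{e:code}
k/2\le\an{X-x,X}\le2k .
\end{equation}
Fix $X$ and $Z$ in the event $E=\{\ve Z\le2\sqrt k\}$, which has probability at least $3/4$. Then $|\an{X-x,Z}|\le4k$. The posterior that defines $m_\beta(y)$ at the point $y=bX+Z$ assigns to $X$ the log-odds
\[
\ell(\beta,b)=-\ln\sum_{x\in\mathcal C\setminus\{X\}}\exp\big(-\beta\an{X-x,bX+Z}\big).
\]

Let $g(\beta)=\ell(\beta,\beta)$. We have $g(0)\le-k/10$, $g(9)\ge(40.5-36-\ln2)k>0$, and $|g'|\le40k$ on $[0,9]$. Hence the set
\[
J=\{\beta\in[0,9]:-1\le g(\beta)\le0\}
\]
has measure at least $1/(40k)$, and it is contained in $[1/800,9]$.

Let $\beta\in J$ and $\eta=6400/k$. At the point $Y_\beta$, the other codewords have posterior mass at least $1/2$. So \eqref{e:code} gives $\an{X-m_\beta(Y_\beta),X}\ge k/4$. It also gives $\ell(\beta,\beta+\eta)\ge-1+\beta\eta k/2\ge3$. At the point $Y_\beta+\eta X$, the other codewords therefore have mass at most $1/16$, and $\an{X-m_\beta(Y_\beta+\eta X),X}\le k/8$. Thus $m_\beta$ changes by at least $\sqrt k/8$ between the two points.

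The map $y\mapsto D_{\beta^2}(y/\beta)$ changes by at most $800L\eta\sqrt k\le\sqrt k/16$ between them. So the error $\zeta_\beta(y)=D_{\beta^2}(y/\beta)-m_\beta(y)$ satisfies
\[
\ve{\zeta_\beta(Y_\beta)}^2+\ve{\zeta_\beta(Y_\beta+\eta X)}^2\ge k/512\qquad(\beta\in J).
\]
Integrating over $J$ and then over $E$ gives
\begin{equation}\label{e:two}
\int_{1/800}^9\E\Big[\mathbf 1_E\big(\ve{\zeta_\beta(Y_\beta)}^2+\ve{\zeta_\beta(Y_\beta+\eta X)}^2\big)\Big]d\beta\ge\frac34\cdot\frac1{40\cdot512}.
\end{equation}

For $\ve z\le2\sqrt k$, we have $\gamma(z)/\gamma(z+\eta X)\le\exp(2\eta k+\eta^2k/2)\le C_0$, an absolute constant. The change of variables $z\mapsto z+\eta X$ then shows that
\[
\E\big[\mathbf 1_E\ve{\zeta_\beta(Y_\beta+\eta X)}^2\big]\le C_0\,\E\ve{\zeta_\beta(Y_\beta)}^2 .
\]
The integral in the lemma equals $\int_0^92\beta\,\E\ve{\zeta_\beta(Y_\beta)}^2d\beta$, so the claim follows from \eqref{e:two}.
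\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 2]
Let $k=\lceil10^8L\rceil$, which is at most $d$ if $c$ is small enough. Take $\lfloor d/k\rfloor$ independent blocks distributed as in Lemma~\ref{l:block}, and set the remaining coordinates to $1$. The Bayes denoiser acts on each block separately.

Fix a block, and condition on the data and the noise outside it. The output of $D_t$ in this block is then an $L$-Lipschitz function of the input in this block. By Lemma~\ref{l:block} and \eqref{e:excess}, the block contributes at least $c_0$ to the integral. The total is at least $c_0\lfloor d/k\rfloor\ge cd/L$.
\end{proof}

\begin{thebibliography}{BDDD24}
\small

\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[BBP19]{BBP19} J.~Backhoff-Veraguas, M.~Beiglb\"ock and G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58, 2019.

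\bibitem[BDDD24]{BDDD24} J.~Benton, V.~De Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[BMN20]{BMN20} R.~Berthier, A.~Montanari and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference} 9, 2020.

\bibitem[BP25]{BP25} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. \emph{Electron. Commun. Probab.} 30, 2025.

\bibitem[CCC+26]{CCC26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

\bibitem[CCDR26]{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem[CCL+23]{CCL23} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

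\bibitem[CM22]{CM22} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.

\bibitem[Cor02]{Cor02} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 2002.

\bibitem[FGP20]{FGP20} M.~Fathi, N.~Gozlan and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

\bibitem[GJ20]{GJu20} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120, 2020.

\bibitem[GJ26]{GJ26} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

\bibitem[GRST17]{GRST17} N.~Gozlan, C.~Roberto, P.-M.~Samson and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 2017.

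\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem[HJA20]{HJA20} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Koi26]{Koi26} Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.

\bibitem[LLT22]{LLT22} H.~Lee, J.~Lu and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.

\bibitem[LLT23]{LLT23} H.~Lee, J.~Lu and Y.~Tan. Convergence of score-based generative modeling for general data distributions. \emph{ALT}, 2023.

\bibitem[Mor65]{Mor65} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93, 1965.

\bibitem[MS23]{MS23} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2327, Springer, 2023.

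\bibitem[PW16]{PW16} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem[RLW+19]{RLW19} E.~Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang and W.~Yin. Plug-and-play methods provably converge with properly trained denoisers. \emph{ICML}, 2019.

\bibitem[RP25]{RP25} G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. \emph{ISIT}, 2025.

\bibitem[SSK+21]{SSK21} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem[St\'e25]{Ste25} A.~St\'ephanovitch. Regularity of the score function in generative models. arXiv:2506.19559, 2025.

\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

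\bibitem[Vil03]{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[WZ26]{WZ26} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[XP26]{XP26} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\appendix

\section{Convex penalties and worst-case risk}\label{s:minimax}

\begin{proof}[Proof of Corollary~\ref{c:convex}]
For $L=1$ we have $t'=0$, so Theorem~\ref{t:main} gives $\mmse_1(t)\le2I(t)/t=2\si^2I(t)$. Every element of $\cD_1$ is the proximal map of a closed proper convex function \cite{Mor65}. This proves part 1.

For parts 2 and 3, write $R(D,P)$ for the risk at noise level $\si$ under a prior $P$ on $\cM$. The second moments of these priors are uniformly bounded. By \eqref{e:D0}, the minimizers of $R(\cdot,P)$ over $\cD_L$ therefore all lie in one compact convex set $\cD'=\{D\in\cD_L:\ve{D(0)}\le a\}$.

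The priors on $\cM$ form a weakly compact convex set. The function $R$ is continuous and convex in $D\in\cD'$, and it is continuous and affine in $P$. By Sion's minimax theorem,
\[
\min_{D\in\cD'}\ \max_{x\in\cM}\E\ve{x-D(x+\si Z)}^2=\max_P\ \min_{D\in\cD'}R(D,P)=\max_P\ \mmse_L(t).
\]
For $L=1$, part 1 and \eqref{e:Ibounds} bound the right side by $2\si^2\ln\cN(\cM,\rho)+\rho^2$ for every $\rho$. This proves part 2.

For $L>1$, Theorem~\ref{t:main} bounds the right side by the largest Bayes risk of a prior on $\cM$ at noise level $\si L/(L-1)$. No Bayes risk exceeds the minimax risk, which proves part 3.
\end{proof}

\end{document}
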